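\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ea}[4]{[\![#1,#2,#3;#4]\!]}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Cd}{\mathcal{C}^{\perp_{\mathrm{s}}}}
\newcommand{\Hull}{\mathrm{Hull}(\mathcal{C})}
\newcommand{\Pf}{\operatorname{Pf}}

\begin{document}
\raggedbottom
\title{A short proof of the Baek--Won--Kim bounds for linear entanglement-assisted stabilizer codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Singleton bound of Brun, Devetak and Hsieh estimates the entanglement
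that a quantum code needs, but it can fail at large distance. For linear
entanglement-assisted stabilizer codes with $k\ge1$ logical qudits and
Singleton defect $\sigma$, Baek, Won and Kim proved that it holds when
$k>\sigma$. They bounded its violation by lengths of classical maximum
distance separable (MDS) codes when $k=\sigma$, and by lengths of classical
codes of given defect when $k<\sigma$. We derive all three bounds from a
single Gaussian elimination on the hull, with no induction and no
auxiliary quantum codes. One family of codes then gives both of their
statements on sharpness: for one logical qudit, and for $k=\sigma\le q/2$
whenever the MDS conjecture holds in dimension $2k$ over $\F_q$. The same
elimination shows that no qubit or qutrit stabilizer code with
$k=\sigma\ge2$ violates the bound. This was known for $k=2$, by a
computer-assisted proof. No step of our proofs uses a computer.
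\end{abstract}

\section{Introduction}

An entanglement-assisted (EA) quantum code~\cite{BDH2006} encodes $k$
logical qudits into $n$ qudits with the help of $c$ maximally entangled
pairs, one half of each being held by the receiver. Shared pairs are
costly, so one wants lower bounds on $c$ in terms of $n$, $k$ and the
distance $d$. We consider stabilizer codes that are linear over $\F_q$,
where $q$ is the dimension of a qudit, and denote their parameters by
$\ea{n}{k}{d}{c}_q$.

The Brun--Devetak--Hsieh (BDH) bound $2(d-1)\le n-k+c$~\cite{BDH2014} is
valid for $d-1\le n/2$~\cite{LaiAshikhmin2018,GHW2022}, and Grassl found
counterexamples beyond that range~\cite{Grassl2021}. Baek, Won and
Kim~\cite{BWK} showed that for linear codes the deciding quantity is the
Singleton defect $\sigma=n-k-d+1$. The bound holds for $k>\sigma$, and for
$k\le\sigma$ its violation is limited by the lengths of classical codes of
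dimension $2k$ and defect at most $\sigma-k$. Their proof, the only one we
know of, has three layers. A greedy choice of qudits settles $k>\sigma$. A
shortening rule for quantum codes and two systems of linear functionals
settle $k=\sigma$. An induction on $\sigma$ gives the rest. This suggests a
question: \emph{Can the classical code be read directly from the
generators, in all three cases at once?}

We show that it can. Bring a generator matrix of the hull to reduced
echelon form, and clear the pivot columns in the logical operators. A qudit
with two pivots is now blank in every logical operator, and a qudit with
one pivot holds a single symbol of $\F_q$. If the pivots lie on at most
$n-d+1$ qudits, a comparison of dimensions gives the BDH bound. Otherwise
these symbols form the classical code. The argument takes two short
paragraphs (Lemma~\ref{lem:pivot}), and each of the three bounds is read
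off from it.

Clearing pivots in logical operators is an old idea. For qubit codes
without assistance, Cleve~\cite{Cleve1997} extracted a classical code from
a standard form of the stabilizer. Ashikhmin and
Litsyn~\cite[Lemma~3]{AL1999} made the same elimination as we do, starting
from the form in~\cite{CRSS1998}, and obtained a code over a mixed
alphabet. The step we add is to discard every qudit without a pivot. What
remains is an ordinary linear code whose length, with the number of blank
qudits, measures the hull. The codes that attain the bounds are those
of~\cite{BWK}, which we treat as one family with a shorter verification.

Section~\ref{sec:prelim} recalls the formalism, Sec.~\ref{sec:main} states
the results case by case, and Sec.~\ref{sec:cost} expresses them as bounds
on $c$. Appendix~\ref{app:notation} proves the lemma on pivots, and
Appendix~\ref{app:proofs} deduces the results. Appendix~\ref{app:examples}
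works through an example and compares the proofs with those of~\cite{BWK}.

\section{Entanglement-assisted stabilizer codes}\label{sec:prelim}

A vector $v\in\F_q^{2n}$ has two coordinates $(x_t,z_t)$ at each qudit $t$.
It \emph{vanishes} at $t$ if both are zero, and its weight is the number of
qudits at which it does not vanish. For a subspace $\Cc\le\F_q^{2n}$ let
$\Cd$ be its dual under the form
$\langle v,v'\rangle=\sum_t(x_tz_t'-z_tx_t')$. The hull
$\Hull=\Cc\cap\Cd$ is the radical of this form on $\Cd$. The subspace $\Cc$
defines an $\ea{n}{k}{d}{c}_q$ code~\cite{WildeBrun2008,Galindo2019}, where
\begin{equation}\label{eq:dims}
  \dim\Hull=n-k-c,\qquad \dim\Cd=\dim\Hull+2k,
\end{equation}
and $d$ is the least weight in $\Cd\setminus\Hull$. We assume $k\ge1$
throughout, so that this set is not empty. The hull may contain nonzero
vectors of any weight, so degenerate codes are included.

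Following~\cite{BWK}, we put $\sigma=n-k-d+1$ and measure the violation of
the BDH bound by
\begin{equation}\label{eq:excess}
  \Delta=2(d-1)-(n-k+c)=\dim\Hull-2\sigma .
\end{equation}
Since $n-d=k+\sigma-1$, the definition of $d$ gives
\begin{equation}\label{eq:zeros}
  \text{every vector of }\Cd\setminus\Hull\text{ vanishes on at most }
  k+\sigma-1\text{ qudits.}
\end{equation}

A classical linear $[m,\ell]_q$ code has Singleton defect $\epsilon$ if the
largest number of zeros in a nonzero word is $\ell-1+\epsilon$. Any
$\ell-1$ coordinates vanish on some nonzero word, so $\epsilon\ge0$. The
code is maximum distance separable (MDS) if $\epsilon=0$. For $\ell\ge2$
we write $N_q(\ell,\epsilon)$ for the greatest length of a code of
dimension $\ell$ and defect at most $\epsilon$, and $M_q(\ell)=N_q(\ell,0)$.

\section{Validity and violation of the BDH bound}\label{sec:main}

Table~\ref{tab:summary} lists what we prove. Theorems~\ref{thm:bdh},
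\ref{thm:diag} and~\ref{thm:above} are the theorems with the same numbers
in~\cite{BWK}.

\begin{table}[htbp]
\centering
\caption{Bounds on the violation $\Delta$.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Case & Condition & Largest $\Delta$ & By\\
\midrule
$k>\sigma$ & none & $\le0$ & Thm.~\ref{thm:bdh}\\
$k=\sigma$ & none & $\le M_q(2k)-2k$ & Thm.~\ref{thm:diag}\\
 & $2k\le q$ and $M_q(2k)=q+1$ & $q+1-2k$ & Cor.~\ref{cor:exact}\\
 & $k\ge2$ and $q\le3$, or $2k>q(q-1)$ & $\le0$ & Prop.~\ref{prop:small}\\
$k<\sigma$ & none & $\le B_q(k,\sigma)-2\sigma$ & Thm.~\ref{thm:above}\\
 & $k=1$ & $(q-1)\sigma$ & Cor.~\ref{cor:k1}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The case \texorpdfstring{$k>\sigma$}{k > sigma}}

\begin{theorem}[Validity for $k>\sigma$]\label{thm:bdh}
If an $\ea{n}{k}{d}{c}_q$ code has $k>\sigma$, then $\Delta\le0$.
\end{theorem}

The reason (Appendix~\ref{app:bounds}) is that every code with $\Delta>0$
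yields a classical code of defect at most $\sigma-k$, and a classical
defect cannot be negative.

\subsection{The case \texorpdfstring{$k=\sigma$}{k = sigma}}

\subsubsection{Upper bound on the violation}

Here the classical code has defect zero, and its length is $\dim\Hull$.

\begin{theorem}[Upper bound for $k=\sigma$]\label{thm:diag}
If an $\ea{n}{k}{d}{c}_q$ code has $k=\sigma$, then $\dim\Hull\le M_q(2k)$,
that is, $\Delta\le M_q(2k)-2k$.
\end{theorem}

By Bush's bound, $M_q(\ell)=\ell+1$ for $\ell\ge q$~\cite{Bush1952}, so
$\Delta\le1$ when $2k\ge q$. For $2k\le q$ the MDS conjecture asserts that
$M_q(2k)=q+1$. Ball proved this for prime $q$~\cite{Ball2012}, and the
other known cases are collected in~\cite[App.~C.2]{BWK}.

\subsubsection{Codes attaining the bound}\label{sec:codes}

The codes of~\cite{BWK} record values and derivatives of polynomials, as do
the classical codes of Rosenbloom and Tsfasman~\cite{RT1997}. We allow each
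evaluation point to be repeated, so that the same family serves in
Sec.~\ref{sec:above}.

Let $\mathcal P$ be the space of polynomials of degree less than $2k$ over
$\F_q$. Fix $\mu\ge1$, put $m=\mu(q+1)$, and let $s_1,\dots,s_m$ list every
point of $\F_q\cup\{\infty\}$ exactly $\mu$ times. For $f\in\mathcal P$ put
$\varphi_j(f)=f(s_j)$ and $\psi_j(f)=f'(s_j)$. At $s_j=\infty$ these stand
for the coefficients of $x^{2k-1}$ and $x^{2k-2}$. Take $m$ pairs of qudits
and scalars $\eta_1,\dots,\eta_m$. For $f\in\mathcal P$ and $u\in\F_q^m$
let $v(f,u)$ have the components
\begin{equation}\label{eq:code}
  \bigl(\varphi_j(f),\,u_j\bigr)\quad\text{and}\quad
  \bigl(\varphi_j(f),\,\eta_j\psi_j(f)-u_j\bigr)
\end{equation}
on the two qudits of pair $j$. Define $\Cc$ by taking $\Cd$ to be the space
of all $v(f,u)$.

\begin{theorem}[One family of codes]\label{thm:codes}
Let $1\le k\le q+1$ and $\mu\ge1$, with $\mu$ odd if $q=2$. For suitable
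nonzero $\eta_j\in\F_q$, Eq.~\eqref{eq:code} defines a
\[
  \ea{2\mu(q+1)}{k}{\mu(2q+3-2k)}{\mu(q+1)-k}_q
\]
code. It has $\dim\Hull=\mu(q+1)$ and $\sigma=\mu(2k-1)-k+1$.
\end{theorem}

The proof is in Appendix~\ref{app:codes}. For $\mu=1$, which is Theorem~12
of~\cite{BWK}, the code has $\sigma=k$ and $\Delta=q+1-2k$. Comparing this
with Theorem~\ref{thm:diag} proves the following corollary.

\begin{corollary}[Largest violation for $k=\sigma$]\label{cor:exact}
Suppose that $2k\le q$ and $M_q(2k)=q+1$. Then the maximum of $\Delta$ over
the $\ea{n}{k}{d}{c}_q$ codes with $\sigma=k$ is $q+1-2k$, and a code of
length $2q+2$ attains it.
\end{corollary}

\subsubsection{Small fields}

For $2k>q$, Theorem~\ref{thm:diag} leaves the possibility $\Delta=1$. Baek,
Won and Kim excluded it for $k=2$ and $q\le3$ by refuting $23$
satisfiability instances~\cite[Prop.~17]{BWK}, and left the other cases
open. The echelon form gives a proof by hand that covers every $k\ge2$ for
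$q\le3$, and every field when $2k>q(q-1)$ (Proposition~\ref{prop:small} in
Appendix~\ref{app:small}). For $q=3$ and $k=2$ the resulting bound
$\Delta\le0$ is attained by Theorem~\ref{thm:codes} with $\mu=1$.

\subsection{The case \texorpdfstring{$k<\sigma$}{k < sigma}}\label{sec:above}

The function $B_q$ of~\cite{BWK} is given by $B_q(k,\sigma)=2\sigma$ for
$\sigma<k$ and by
$B_q(k,\sigma)=\max\{N_q(2k,\sigma-k),\,2+B_q(k,\sigma-1)\}$ for
$\sigma\ge k$. Written out, this is
\begin{equation}\label{eq:B}
  B_q(k,\sigma)=\max\Bigl(\{2\sigma\}\cup
  \bigl\{2a+N_q(2k,\sigma-k-a)\bigm|0\le a\le\sigma-k\bigr\}\Bigr).
\end{equation}

\begin{theorem}[General bound]\label{thm:above}
The inequality $\dim\Hull\le B_q(k,\sigma)$, that is,
$\Delta\le B_q(k,\sigma)-2\sigma$, holds for all $\ea{n}{k}{d}{c}_q$ codes.
If $\sigma\ge k$ and the hull projects onto $\F_q^2$ at no qudit, then
$\dim\Hull\le N_q(2k,\sigma-k)$.
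\end{theorem}

In the proof (Appendix~\ref{app:bounds}) the index $a$ of
Eq.~\eqref{eq:B} is the number of qudits with two pivots. For $k=1$ the
codes~\eqref{eq:code} with $\mu=\sigma$, extended by one qubit if $q=2$ and
$\sigma$ is even, meet the bound. This recovers Corollary~18 of~\cite{BWK}.

\begin{corollary}[Largest violation for $k=1$]\label{cor:k1}
All $\ea{n}{1}{d}{c}_q$ codes satisfy $\Delta\le(q-1)\sigma$. Equality
occurs for each $q$ and each $\sigma\ge1$.
\end{corollary}

\section{Implications for entanglement cost}\label{sec:cost}

By Eq.~\eqref{eq:dims}, a linear EA stabilizer code needs
$c\ge n-k-B_q(k,\sigma)$ pairs. The proof also says where a saving over the
BDH bound comes from. If a code saves $\Delta>0$ pairs, one row reduction
exhibits an integer $a\ge0$ and a classical $[2\sigma+\Delta-2a,\,2k]_q$
code of defect at most $\sigma-k-a$. For qubits and qutrits,
Theorem~\ref{thm:bdh} and Proposition~\ref{prop:small} together show that
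no saving is possible when $k\ge\max(\sigma,2)$.

\section{Concluding remarks}

The three bounds of Baek, Won and Kim are cases of one statement about the
echelon form of the hull, and the recursion that defines $B_q$ counts the
qudits with two pivots. We have reproved every entry of their summary
table~\cite[Table~2]{BWK}. We have not revisited their closed formula for
the scalars, which needs a condition on the characteristic, or their
results on individual lengths for $k=\sigma=1$. Unlike theirs, our proofs
have not been formalized in a proof assistant.

Our arguments do not decide whether $\Delta=1$ occurs for $k=\sigma$ when
$q\ge4$ and $q<2k\le q(q-1)$, or whether $B_q(k,\sigma)$ is attained for
$2\le k<\sigma$.

\appendix
\numberwithin{equation}{section}

\section{Notation and preliminaries}\label{app:notation}

An \emph{information set} of $\Hull$ is a set $I$ of coordinates, out of
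all $2n$, such that the projection $\Hull\to\F_q^I$ is bijective. The pivot
columns of an echelon form are an example, and we call the elements of $I$
\emph{pivots}. Suppose that $a$ qudits carry two pivots and $b$ qudits
carry exactly one, so that
\[
  \dim\Hull=2a+b .
\]
At each of the latter $b$ qudits we call the other coordinate the
\emph{partner}. Let $W$ consist of the vectors of $\Cd$ that are zero at
all pivots. Then $\Cd=\Hull\oplus W$ and $\dim W=2k$.

\begin{lemma}[Pivots of the hull]\label{lem:pivot}
For every $\ea{n}{k}{d}{c}_q$ code and every information set of its hull,
the following hold.

(i) If $a+b\le k+\sigma$, then $\dim\Hull\le2\sigma$.

(ii) If $a+b>k+\sigma$, then the projection onto the partners maps $W$
bijectively onto a $[b,2k]_q$ code of defect at most $\sigma-k-a$. In
particular $a\le\sigma-k$ and $\dim\Hull\le2a+N_q(2k,\sigma-k-a)$.
\end{lemma}

\begin{proof}
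(i) As $k+\sigma\le n$, some set $T$ of $k+\sigma$ qudits carries all the
pivots. A vector of $\Cd$ that vanishes on $T$ lies in $\Hull$
by~\eqref{eq:zeros} and is zero at the pivots, so it is zero. Hence
$\dim\Hull+2k=\dim\Cd\le2|T|=2k+2\sigma$.

(ii) A nonzero $w\in W$ vanishes on the $a$ qudits with two pivots, and on
every qudit with one pivot whose partner is zero. As $w\notin\Hull$,
it follows from~\eqref{eq:zeros} that the number of zero partners is at most
\[
  k+\sigma-1-a=(2k-1)+(\sigma-k-a).
\]
The left side is less than $b$, so the projection is injective on $W$. The
right side gives the defect.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{The three cases: upper bounds on the violation}\label{app:bounds}

\begin{proof}[Proof of Theorems~\ref{thm:bdh}, \ref{thm:diag} and~\ref{thm:above}]
Either case of Lemma~\ref{lem:pivot} bounds $\dim\Hull$ by a term of
Eq.~\eqref{eq:B}, so $\dim\Hull\le B_q(k,\sigma)$. For $k>\sigma$ the only
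term is $2\sigma$, which gives Theorem~\ref{thm:bdh}. For $k=\sigma$ the
terms are $2k$ and $M_q(2k)\ge2k$, which gives Theorem~\ref{thm:diag}.

Under the further hypotheses of Theorem~\ref{thm:above} we have $a=0$ and
$\dim\Hull=b$. In case (ii) this is at most $N_q(2k,\sigma-k)$. In case (i)
it is at most $k+\sigma$, and $k+\sigma\le N_q(2k,\sigma-k)$ because
$\F_q^{2k}$ padded with $\sigma-k$ zeros has defect $\sigma-k$.
\end{proof}

\subsection{The cases \texorpdfstring{$k=\sigma$ and $k=1$}{k = sigma and k = 1}: codes attaining the bound}\label{app:codes}

The Pfaffian of an alternating $2k\times2k$ matrix $G$ is a signed sum of
products of $k$ entries from distinct positions above the diagonal. In
every characteristic, $\det G=(\Pf G)^2$ and
$\Pf(U^{\mathsf T}GU)=\det U\,\Pf G$.

\begin{proof}[Proof of Theorem~\ref{thm:codes}]
Count $\infty$ as a root of a nonzero $f\in\mathcal P$ with multiplicity
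$2k-1-\deg f$. Then $f$ has at most $2k-1$ roots with multiplicity. The
point $s_j$ is a root if $\varphi_j(f)=0$, and a multiple root if also
$\psi_j(f)=0$. Therefore, if $J$ is any set of $k$ indices whose points are
distinct, the $2k$ functionals $\varphi_j,\psi_j$ with $j\in J$ have no
common nonzero solution, and they are coordinates on $\mathcal P$. Such a
set $J$ exists because $k\le q+1$.

\emph{(i) Weights.} Let all $\eta_j$ be nonzero, and let $f\ne0$. If
$v(f,u)$ vanishes on one qudit of pair $j$, then $s_j$ is a root of $f$. If
it vanishes on both, the root is multiple. So $v(f,u)$ vanishes on at most
$\mu(2k-1)$ qudits. Equality holds when $u=0$ and the only nonzero
coordinate of $f$ is one $\psi_j$ with $j\in J$. As $\mu(2k-1)<2m$, the map
$(f,u)\mapsto v(f,u)$ is injective, and $\dim\Cd=m+2k$.

\emph{(ii) Hull.} In the product of $v(f,u)$ and $v(g,u')$ the terms with
$u$ and $u'$ cancel on each pair, which leaves
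\[
  \omega(f,g)=\sum_{j=1}^m\eta_j
  \bigl(\varphi_j(f)\psi_j(g)-\psi_j(f)\varphi_j(g)\bigr).
\]
If $\omega$ is nondegenerate on $\mathcal P$, the hull consists of the
vectors $v(0,u)$ and has dimension $m$. The parameters then follow from (i)
and Eq.~\eqref{eq:dims}.

\emph{(iii) Scalars.} Let $P(\eta)$ be the Pfaffian of $\omega$ in a fixed
basis, a homogeneous polynomial of degree $k$ in the $\eta_j$. In
coordinates that begin with $\varphi_j,\psi_j$, the variable $\eta_j$ occurs
in just one entry above the diagonal. Hence $P$ has degree at most one in
each variable. At the indicator vector of $J$ the form $\omega$ is the
standard symplectic form, so $P\ne0$ there.

For $q\ge3$, start at this vector and replace its zeros by nonzero values
one at a time. At each step at most one value makes $P$ vanish, and we
choose another. For $q=2$ put every $\eta_j=1$. As $\mu$ is odd, $\omega$
is the same as for $\mu=1$. In that case every set of $k$ of the three
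indices can serve as $J$, so $P=\sum_{|J|=k}\prod_{j\in J}\eta_j$ and
$P(1,1,1)=\binom3k=1$ in $\F_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k1}]
A classical code of dimension two has $q+1$ one-dimensional subcodes, and
each coordinate vanishes on at least one of them. Hence
$N_q(2,\epsilon)\le(q+1)(\epsilon+1)$. For $k=1$ we have $\sigma=n-d\ge0$,
so every term of Eq.~\eqref{eq:B} is at most $(q+1)\sigma$, and
$\Delta\le(q-1)\sigma$.

Theorem~\ref{thm:codes} with $k=1$ and $\mu=\sigma$ gives equality, unless
$q=2$ and $\sigma$ is even. In that case the choice $\eta_j=1$ makes
$\omega=0$. Append a qubit on which $v(f,u)$ carries the two coefficients
of $f$. It contributes a nondegenerate form on $\mathcal P$ and does not
vanish for $f\ne0$. Steps (i) and (ii) now give $n-d=\sigma$ and
$\dim\Hull=3\sigma$, as required.
\end{proof}

\subsection{The case \texorpdfstring{$k=\sigma$}{k = sigma}: small fields}\label{app:small}

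None of the proofs above depends on this subsection.

\begin{proposition}[Small fields]\label{prop:small}
An $\ea{n}{k}{d}{c}_q$ code with $k=\sigma$ has $\Delta\le0$ if
$2k>q(q-1)$, and also if $q\le3$ and $k\ge2$.
\end{proposition}

\begin{proof}
Suppose $\Delta>0$, and put $h=\dim\Hull>2k$. By Lemma~\ref{lem:pivot},
every information set falls under case (ii) and has $a=0$. Coordinates that
are independent on $\Hull$ extend to an information set, so the hull
projects onto $\F_q^2$ at no qudit. Applying a matrix of determinant one at
each qudit preserves the weights and the form. We may therefore assume that
all $x$-coordinates are zero on $\Hull$, and, after renumbering, that the
pivots are $z_1,\dots,z_h$.

The partners $x_1,\dots,x_h$ map $W$ onto an MDS $[h,2k]_q$ code. Either
hypothesis gives $2k>q$, so $h=2k+1$ by Bush's bound. This code is thus
defined by one parity check with nonzero coefficients. After scalings
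$(x_i,z_i)\mapsto(\lambda_ix_i,\lambda_i^{-1}z_i)$ it consists of all
$y\in\F_q^h$ with $\sum_iy_i=0$. Let $w_y\in W$ correspond to $y$, and
write its component at a qudit $t>h$ as
\[
  \sum_{i=1}^h y_i\bigl(\alpha_{ti},\beta_{ti}\bigr),
\]
with coefficients independent of $y$. We call $\alpha_{ti}\in\F_q$ the
\emph{color} of $i$ at $t$. Let $e_i$ be the unit vectors of $\F_q^h$, let
$\rho_i\in\Hull$ equal $e_i$ on the pivots, and let $A_{ti}$ be the
$z$-coordinate of $\rho_i$ at $t>h$. We use two facts.

\emph{(a) Any two columns of $A$ are independent.} Otherwise some nonzero
$\lambda\rho_i+\nu\rho_j$ vanishes outside the qudits $i$ and $j$. It is
orthogonal to $W$, so $\lambda y_i+\nu y_j=0$ for every $y$ of sum zero.
This is impossible for $h\ge3$.

\emph{(b) If $i\ne j$ have the same color at $t$, then
$\beta_{ti}\ne\beta_{tj}$ and $A_{ti}=0$.} For every $\lambda$ the vector
$w_{e_i-e_j}+\lambda\rho_i$ lies outside $\Hull$ and vanishes on $2k-1$ of
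the first $h$ qudits. By~\eqref{eq:zeros} its component
$(0,\beta_{ti}-\beta_{tj}+\lambda A_{ti})$ at $t$ is nonzero for every
$\lambda$, which is the claim.

By (b), a color class has at most $q$ elements, and $i$ is alone in its
class at $t$ if $A_{ti}\ne0$. Some entry of $A$ is nonzero by (a), so
$2k=h-1\le q(q-1)$. This settles the first hypothesis, which includes $q=2$
with $k\ge2$.

Now let $q=3$ and $k\ge2$. If $A_{ti}\ne0$, the other $2k\ge4$ indices need
both remaining colors at $t$. Choose $t$ and $i$ with $A_{ti}\ne0$, and a
color class $S\ne\{i\}$ at $t$, so that $|S|$ is as small as possible. Take
$j\in S$. By (a) there is a qudit $t'>h$ with
\begin{equation}\label{eq:minor}
  A_{ti}A_{t'j}\ne A_{tj}A_{t'i}.
\end{equation}
We may assume $A_{t'j}\ne0$. Otherwise $A_{tj}A_{t'i}\ne0$, so $S=\{j\}$,
and we exchange the roles of $i$ and $j$.

Let $S'$ be the color class at $t'$ that contains neither $i$ nor $j$.
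Since $|S'|\ge|S|$ and $j\in S\setminus S'$, there is an index
$l\in S'\setminus S$. The indices $i,j,l$ have three different colors both
at $t$ and at $t'$. The vector $y=e_i+e_j+e_l$ has sum zero in $\F_3$, and
the $x$-coordinates of $w_y$ at $t$ and $t'$ are $0+1+2=0$.
By~\eqref{eq:minor}, adding a combination of $\rho_i$ and $\rho_j$ clears
its $z$-coordinates there as well. The resulting vector of
$\Cd\setminus\Hull$ vanishes on $(h-3)+2=2k$ qudits, contrary
to~\eqref{eq:zeros}.
\end{proof}

\section{Examples and comparisons}\label{app:examples}

The $\ea{9}{1}{7}{2}_2$ code of~\cite[App.~C.5]{BWK} has $\sigma=2$ and
hull generators
\[
  X_1Y_9,\quad Y_2X_6,\quad Z_3Z_8,\quad Z_4Y_9,\quad X_5X_6,\quad Z_7Z_8,
\]
where $X$, $Z$ and $Y$ denote the components $(1,0)$, $(0,1)$ and $(1,1)$.
Its logical generators are $Y_1X_3X_4X_6X_7Y_8X_9$ and
$X_2X_3Z_5Y_6Y_7Y_8Y_9$. Take the pivots $x_1,x_2,z_3,z_4,x_5,z_7$, so that
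$a=0$ and $b=6$. Once the pivots are cleared, the logical generators read
$101101$ and $011011$ on the partners. These words span a $[6,2]_2$ code of
defect $\sigma-k=1$, and $6=N_2(2,1)$ is the greatest possible length.

Table~\ref{tab:compare} sets the two proofs side by side. Part (i) of
Lemma~\ref{lem:pivot} is a dimension count of the kind used
in~\cite[Lemma~6]{BWK}. When the hull projects onto $\F_q^2$ at no qudit,
the code of part (ii) is equivalent to the one that~\cite{BWK} builds from
functionals. The gain is that part (ii) needs no such hypothesis, so no
reduction to that situation is required. In Theorem~\ref{thm:codes}, the
root count and the use of a Pfaffian of degree at most one in each scalar
are from~\cite{BWK}. Such sums of alternating forms of rank two also appear
in Lov\'asz's work on matroid parity~\cite{Lovasz1979}.

\begin{table}[htbp]
\centering
\caption{Steps of the two proofs. Numbers in the middle column refer to~\cite{BWK}.}
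\label{tab:compare}
\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.17\linewidth}
>{\raggedright\arraybackslash}p{0.45\linewidth}
>{\raggedright\arraybackslash}p{0.28\linewidth}}
\toprule
Result & Baek, Won and Kim & Here\\
\midrule
Three upper bounds & Projection bound (Lemma~6), greedy choice of qudits,
shortening (Lemma~7), functionals $f_t$ and $g_t$ (Lemma~8), induction on
$\sigma$ & Lemma~\ref{lem:pivot}\\[3pt]
Attainment & Separate proofs for $k=\sigma$ and for $k=1$ (Theorems~3
and~12, Proposition~19), with the minor-summation formula for general $q$ &
One family, with no expansion into minors\\[3pt]
$k=\sigma$, $q\le3$ & Bounds on the support and $23$ computer refutations,
for $k=2$ & Proposition~\ref{prop:small}, for all $k\ge2$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
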